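# A Short Proof of the Asymptotic Mean Squared Error of Kriging under the One-Dimensional Matérn Model

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

How accurately can a random curve be recovered from many noisy observations at irregular locations? Furrer, Nychka and Piret [5] approach this question by treating Kriging as a spline and approximating it by a kernel smoother. This note gives a short proof of their main theorem, with weaker hypotheses and an explicit constant.

The observations are

$$y_i=g(x_i)+\epsilon_i,\qquad i=1,\dots,n,$$

at nonrandom locations $x_i\in[0,1]$, which may depend on $n$ and may coincide. The errors have mean zero and variance $\sigma^2>0$, and they are uncorrelated with each other and with $g$. The process $g$ has mean zero and Matérn covariance

$$k(t)=\frac{\phi}{\Gamma(\nu)2^{\nu-1}}(\alpha|t|)^\nu K_\nu(\alpha|t|)=\frac1{2\pi}\int e^{i\omega t}S(\omega)\,d\omega,$$

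where

$$S(\omega)=\frac{c}{(\alpha^2+\omega^2)^p},\qquad p=\nu+\tfrac12,\qquad c=\frac{2\sqrt\pi\,\phi\,\alpha^{2\nu}\,\Gamma(\nu+1/2)}{\Gamma(\nu)}.$$

The Kriging estimator $\hat g(x)$ is the best linear predictor of $g(x)$ from the data. Write $F_n$ for the empirical distribution function of the locations and $F$ for the uniform distribution function on $[0,1]$, and put $D_n=\sup|F_n-F|$.

**Theorem 1.1.** *Let $\nu\ge1/2$ and $\alpha,\phi>0$. If $D_n\,n^{1/(2\nu+1)}\to0$, then*

$$\mathcal E_{g,\epsilon}\big[(\hat g(x)-g(x))^2\big]=C\,n^{-\frac{2\nu}{2\nu+1}}\big(1+o(1)\big),\qquad C=\frac{(c\,\sigma^{4\nu})^{1/(2\nu+1)}}{(2\nu+1)\sin\frac{\pi}{2\nu+1}},$$

*uniformly for $x$ in compact subsets of $(0,1)$.*

This contains Theorem 1.1 of [5], which assumes $\nu>1$ and the stronger condition $D_n\,n^{1/(2\nu-1)}\to0$. The exponent is printed there without its minus sign. That is a misprint, since the mean squared error cannot exceed $\phi$.

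The argument in [5] builds on work on equivalent kernels by Silverman [8], Nychka [7], and Furrer and Nychka [4]. It seeks an exponential envelope for the equivalent kernel by contour integration, expands the Kriging weights in an operator series, and then estimates the remainders. The last two steps are unfinished in [5], and the envelope is false unless $\nu+1/2$ is an integer (Section 5). We know of no complete earlier proof for these locations.

The proof below needs none of the three steps, and it uses no decay estimate for the weights or the equivalent kernel. The mean squared error is a multiple of a diagonal value of a reproducing kernel, so it suffices to compare two quadratic forms. For functions supported in $[0,1]$, one integration by parts does this. A fixed taper moves every function into that class, keeps its value at $x$, and increases neither form by more than a factor $1+o(1)$. The whole proof consists of Section 2 and Sections 4.1–4.3.

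The ingredients have known sources. The constant $C$ is due to Stein [9, Chapter 3, Theorem 8] for an infinite regular grid. He conjectured that it persists on a bounded interval (see [12, Section 2.3]) and later proved screening results for grids [10], so we claim no priority for gridded locations. Tuo and Zou [13] obtain the orders of the variance and worst-case bias for irregular locations. The integration by parts is standard in spline theory [2, 3, 7]. Our tapering step combines Aronszajn's norm bound for products of kernels [1] with an observation of Furrer, Genton and Nychka [6], that a smooth taper preserves the tail of the Matérn spectrum. The underlying slow variation of $S$ is Stein's screening condition [11]. Our contribution is to use these facts to remove the boundary from the problem. Each is proved below in the form needed.

## 2 Reproducing Kernels and Kriging

This section recalls the standard description of the exact and approximate weights. Throughout, $\nu\ge1/2$, so that $p\ge1$. Integrals without limits are over $\mathbb R$. We use the notation

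$$\mathcal Ff(\omega)=\int e^{-i\omega t}f(t)\,dt,\qquad \|f\|^2=\int f^2,\qquad \|f\|_n^2=\frac1n\sum_{i=1}^n f(x_i)^2.$$

**Definition 2.1 (Penalty).** *Let $\mathcal H$ be the Hilbert space of real $f\in L^2(\mathbb R)$ with $[f,f]<\infty$, where*

$$[f_1,f_2]=\frac1{2\pi}\int\frac{\mathcal Ff_1\,\overline{\mathcal Ff_2}}{S}\,d\omega .$$

Since $p\ge1$, members of $\mathcal H$ are absolutely continuous with $f'\in L^2$. Fourier inversion gives $[f,k(\cdot-t)]=f(t)$.

**Definition 2.2 (Quadratic forms).** *For $\lambda>0$ put*

$$Q_n(f)=\|f\|_n^2+\lambda[f,f],\qquad Q(f)=\|f\|^2+\lambda[f,f]=\frac1{2\pi}\int\Big(1+\frac\lambda S\Big)|\mathcal Ff|^2\,d\omega,$$

*and use the same letters for the associated inner products. The bandwidth is $h=(\lambda/c)^{1/(2p)}$, so that $\lambda/S(\omega)=(\alpha^2h^2+h^2\omega^2)^p$.*

Both forms are equivalent to $[f,f]$. For a given $x$ there are therefore unique $w,G\in\mathcal H$ with

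$$Q_n(f,w)=f(x)=Q(f,G)\qquad\text{for all }f\in\mathcal H. \tag{1}$$

These are the weight function and the equivalent kernel, written $w(x,\cdot)$ and $G_\lambda(x,\cdot)$ in [5]. They satisfy $Q_n(w)=w(x)>0$ and $Q(G)=G(x)>0$. By the Cauchy–Schwarz inequality,

$$f(x)^2\le w(x)\,Q_n(f),\qquad f(x)^2\le G(x)\,Q(f). \tag{2}$$

Fourier inversion shows that $\mathcal FG=e^{-i\omega x}/(1+\lambda/S)$. Substituting $u=h\omega$ and using monotone convergence, we find that as $\lambda\to0$

$$h\,G(x)=\frac1{2\pi}\int\frac{du}{1+(\alpha^2h^2+u^2)^p}\ \longrightarrow\ \frac1{2\pi}\int\frac{du}{1+|u|^{2p}}=\frac1{2p\sin\frac\pi{2p}}=:\kappa. \tag{3}$$

**Lemma 2.3.** *For $\lambda=\sigma^2/n$, the Kriging estimator is $\hat g(x)=\frac1n\sum_i w(x_i)y_i$, and its mean squared error is $\lambda w(x)$.*

*Proof:* Let $e=g(x)-\frac1n\sum_i w(x_i)y_i$. Taking $f=k(\cdot-t)$ in (1) gives

$$\operatorname{Cov}(e,g(t))=k(x-t)-\frac1n\sum_i w(x_i)k(x_i-t)=\lambda w(t).$$

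Also $\operatorname{Cov}(e,\epsilon_i)=-\lambda w(x_i)$. Thus $e$ is uncorrelated with every $y_i$, so it is the Kriging error, and $\mathcal E e^2=\operatorname{Cov}(e,g(x))=\lambda w(x)$. □

## 3 Theorems

Fix $0<a\le1/2$ and let $x\in[a,1-a]$. Choose a real, even, smooth function $\psi$ supported in $(-a/2,a/2)$ with $\|\psi\|=1$, and set

$$\chi(t)=(\psi*\psi)(t-x),\qquad P=\frac{(\mathcal F\psi)^2}{2\pi}=\frac{|\mathcal F\chi|}{2\pi}.$$

The taper $\chi$ is supported in $(0,1)$, with $\chi(x)=1$ and $|\chi|\le1$. The function $P$ is an even probability density with finite moments of all orders. The effects of the taper and of the locations are measured by

$$\eta=\sup_\omega\ \frac{\lambda}{S+\lambda}\,\Big|1-\frac{S}{P*S}\Big|,\qquad \delta=\frac{2D_n}{h}.$$

Neither number depends on $x$.

**Theorem 3.1 (Tapering).** *We have $\eta\to0$ as $\lambda\to0$. If $\eta<1$ and $f\in\mathcal H$, then $\chi f\in\mathcal H$ and*

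$$(1-\eta)\,Q(\chi f)\le\|\chi f\|^2+\lambda[f,f]. \tag{4}$$

*Proof:* See Section 4.1.

**Theorem 3.2 (Approximation).** *If $\theta:=1-\eta-\delta>0$, then*

$$\theta\,G(x)\le w(x)\le\theta^{-1}G(x).$$

*Proof:* See Section 4.2.

Theorem 1.1 follows at once from these two results (Section 4.3). The next two theorems are by-products and are not needed for it.

**Theorem 3.3 (Bias and Variance).** *Let $\lambda=\lambda_n\to0$ with $D_n/h\to0$. For a nonrandom $g\in\mathcal H$, the estimator $\hat g(x)=\frac1n\sum_i w(x_i)y_i$ has the following properties.*

1. *Its variance is*
$$\operatorname{Var}\hat g(x)\sim\frac{\sigma^2}{n}\|G\|^2\sim\frac{2\nu}{2\nu+1}\,\frac{\kappa\sigma^2}{nh}.$$

2. *Its largest squared bias over the ball $[g,g]\le1$ is asymptotic to $\frac1{2\nu+1}\,\kappa\lambda/h$. Uniformly over this ball,*
$$\mathcal E\hat g(x)=\int Gg+o\big((\lambda/h)^{1/2}\big).$$

*Proof:* See Section 4.4.

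**Theorem 3.4 (Remainder).** *Under the hypotheses of Theorem 1.1, its term $o(1)$ is*

$$O\big(D_n\,n^{1/(2\nu+1)}+n^{-2/(2\nu+1)}\big),$$

*uniformly for $x\in[a,1-a]$.*

*Proof:* See Appendix A.

## 4 Technical Part

### 4.1 Proof of the Tapering Theorem 3.1

The function $r(\omega)=(\alpha^2+\omega^2)^{1/2}$ is 1-Lipschitz and at least $\alpha$, so

$$r(\omega)\le(1+|\xi|/\alpha)\,r(\omega-\xi). \tag{5}$$

Hence the ratio $S(\omega-\xi)/S(\omega)$ is at most $(1+|\xi|/\alpha)^{2p}$. For fixed $\xi$ it tends to 1 as $|\omega|\to\infty$. Integrating against $P(\xi)\,d\xi$, dominated convergence gives $(P*S)/S\to1$ at infinity.

In the definition of $\eta$, the second factor is therefore continuous and vanishes at infinity. The first factor is at most 1, and it tends to zero uniformly on bounded sets as $\lambda\to0$. Thus $\eta\to0$.

The definition of $\eta$ also gives

$$(1-\eta)\Big(1+\frac\lambda S\Big)\le\Big(1+\frac\lambda S\Big)-\frac\lambda S\Big(1-\frac S{P*S}\Big)=1+\frac\lambda{P*S}, \tag{6}$$

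and the Cauchy–Schwarz inequality gives

$$|\mathcal F(\chi f)|^2\le\big(P*|\mathcal Ff|\big)^2\le(P*S)\,\Big(P*\frac{|\mathcal Ff|^2}{S}\Big). \tag{7}$$

Multiply (6) by $|\mathcal F(\chi f)|^2/2\pi$ and integrate. By (7) and $\int P=1$, the right side is at most $\|\chi f\|^2+\lambda[f,f]$. This proves (4) and shows that $Q(\chi f)$ is finite. □

### 4.2 Proof of the Approximation Theorem 3.2

Let $f\in\mathcal H$ and $v=\chi f$. We have $\|v\|^2\le Q(v)$. We also have $h^2\|v'\|^2\le Q(v)$, because $h^2\omega^2\le1+|h\omega|^{2p}\le1+\lambda/S$. Since $v$ is supported in $(0,1)$, integration by parts yields

$$\big|\,\|v\|_n^2-\|v\|^2\big|=\Big|\,2\int(F_n-F)\,vv'\,\Big|\le2D_n\|v\|\,\|v'\|\le\delta\,Q(v). \tag{8}$$

By (4), (8) and $|\chi|\le1$,

$$(1-\eta)\,Q(\chi f)\le Q_n(f)+\delta\,Q(\chi f),\qquad Q_n(\chi f)\le(1+\delta)\,Q(\chi f)\le\frac{1+\delta}{1-\eta}\,Q(f).$$

As $(1+\delta)\theta\le1-\eta$, it follows that

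$$Q(\chi f)\le\theta^{-1}Q_n(f),\qquad Q_n(\chi f)\le\theta^{-1}Q(f). \tag{9}$$

Now apply (2) to $\chi w$ and to $\chi G$, recalling that $\chi(x)=1$:

$$w(x)^2\le G(x)\,Q(\chi w)\le\theta^{-1}G(x)\,w(x),$$

$$G(x)^2\le w(x)\,Q_n(\chi G)\le\theta^{-1}w(x)\,G(x).$$

Dividing by $w(x)$ and by $G(x)$, respectively, proves the theorem. □

### 4.3 Proof of Theorem 1.1

Take $\lambda=\sigma^2/n$. Then $h$ is a constant multiple of $n^{-1/(2\nu+1)}$, so $\delta\to0$ by hypothesis. Also $\eta\to0$ by Theorem 3.1. Lemma 2.3, Theorem 3.2 and (3) now give, uniformly for $x\in[a,1-a]$,

$$\mathcal E_{g,\epsilon}\big[(\hat g(x)-g(x))^2\big]=\lambda w(x)\sim\lambda G(x)\sim\frac{\kappa\lambda}{h}=C\,n^{-\frac{2\nu}{2\nu+1}}.\qquad\square$$

### 4.4 Proof of the Bias and Variance Theorem 3.3

Here $\theta\to1$ and $G(x)\sim\kappa/h$. Expanding the squares with (1), and using (4), (9) and Theorem 3.2, we obtain

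$$\begin{aligned}
Q_n(\chi G-w)&=Q_n(\chi G)-2G(x)+w(x)\le2(\theta^{-1}-1)G(x)=o(1/h),\\
Q(\chi G-G)&=Q(\chi G)-G(x)\le(\theta^{-1}-1)G(x)=o(1/h).
\end{aligned} \tag{10}$$

1. The variance equals $\sigma^2\|w\|_n^2/n$. By (10) and (8), consecutive members of the list $\|w\|_n$, $\|\chi G\|_n$, $\|\chi G\|$, $\|G\|$ differ by $o(h^{-1/2})$. As in (3), Parseval's identity gives
$$h\|G\|^2\to\frac1{2\pi}\int\frac{du}{(1+|u|^{2p})^2}=\Big(1-\frac1{2p}\Big)\kappa ,$$
which proves the first claim.

2. By (1), $\mathcal E\hat g(x)=g(x)-\lambda[w,g]$ and $\int Gg=g(x)-\lambda[G,g]$. The largest squared bias over the ball is therefore
$$\lambda^2[w,w]=\lambda\big(w(x)-\|w\|_n^2\big)\sim\frac{\kappa\lambda}{2ph}.$$
On the same ball, $|\mathcal E\hat g(x)-\int Gg|^2\le\lambda^2[w-G,w-G]$. This is $o(\lambda/h)$ by (10) and the triangle inequality. □

## 5 Discussion

**The condition on the locations.** Theorem 1.1 fails if $D_n\,n^{1/(2\nu+1)}$ is only assumed to be bounded. Take $\lambda=\sigma^2/n$ and fix $L>0$. Start from the grid $i/n$, and move every point of $(x-Lh,x+Lh)$ to $x+Lh$. Then $D_n=O(h)$. The function $f(t)=(\psi*\psi)\big((t-x)/(Lh)\big)$ equals 1 at $x$ and vanishes at every location. Once $Lh\le1$,

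$$Q_n(f)=\frac{hL^{-2\nu}}{2\pi}\int(\alpha^2L^2h^2+u^2)^p\,(\mathcal F\psi(u))^4\,du\le BhL^{-2\nu},$$

with $B$ independent of $L$ and $n$. By (2), $h\,w(x)\ge L^{2\nu}/B$, which exceeds $2\kappa$ when $L$ is large.

**The exponential envelope.** Theorem 3.1 of [5] asserts, for rational $p>1$, that $G$ decays exponentially at a rate proportional to $1/h$. For small $\lambda$ this rate would exceed $\alpha$. Then $(1+\lambda/S)^{-1}$ would extend holomorphically to a horizontal strip containing $\pm i\alpha$, and $(\alpha^2+\omega^2)^p$ would extend meromorphically to that strip. Along $\omega=iy$ with $y\uparrow\alpha$, the latter function vanishes to order $p$, so $p$ must be an integer. A proof for general $\nu$ therefore cannot rest on this envelope.

We do not claim the pointwise bounds on the weights that [5] bases on the envelope, nor its bias expansion for functions outside $\mathcal H$. Theorem 1.1 requires neither.

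## A The Remainder

*Proof of Theorem 3.4:* Let $B$ denote constants that do not depend on $\omega$, $\xi$ or $\lambda$. Differentiation gives $|S''|\le BS/r^2$. By Taylor's formula and (5),

$$|S(\omega-\xi)-S(\omega)+\xi S'(\omega)|\le B\,\xi^2\,(1+|\xi|/\alpha)^{2p+2}\,\frac{S(\omega)}{r(\omega)^2}.$$

Integrating against the even density $P$ gives $|P*S-S|\le BS/r^2$. The ratio $S/(P*S)$ is bounded by Section 4.1, so $|1-S/(P*S)|\le B/r^2$. Moreover,

$$\frac{\lambda}{S+\lambda}\le\min\{1,(hr)^{2p}\}\le h^2r^2 .$$

Hence $\eta=O(h^2)$.

For $s>0$, the derivative of $[1+(s+u^2)^p]^{-1}$ with respect to $s$ is at most $p/(1+|u|^{2p})$ in absolute value. So (3) sharpens to $hG(x)=\kappa+O(h^2)$. Theorem 3.2 now gives

$$\lambda w(x)=\frac{\kappa\lambda}{h}\Big(1+O\big(D_n/h+h^2\big)\Big),$$

and taking $\lambda=\sigma^2/n$ completes the proof. □
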